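# Hilbertian Entropy Determines the Rates of Smooth Multi-Task Operator Learning in Banach Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many parameters, bits and samples are needed to learn operators, and families of operators, with $r\ge2$ bounded derivatives on a Banach space. For Lipschitz operators the relevant quantity is the metric entropy of the input set $K$. We show that from two derivatives on it is a different one: the largest $n$-th entropy number $h_n(K)$ of an image of $K$ under a linear contraction into Hilbert space. For every compact convex symmetric set in every Banach space with $h_n(K)\asymp n^{-\beta}$ and $\beta>1$, the optimal worst-case error of ReLU neural operators with $N$ parameters has order exactly $(\log N)^{-r\beta}$. The same quantity determines the minimax risk of multi-task learning. The threshold $\beta>1$ cannot be lowered. The method also covers Hölder input classes of any smoothness in any $L^p$, which settles the exponent left open by Weihs and Schaeffer for all $r\ge2$.

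## 1 Introduction

A multiple operator map assigns to each task descriptor $\alpha\in W$ an operator acting on inputs $u\in U$:
$$G:W\longrightarrow\{G[\alpha]:U\to C(\Omega_V)\}.$$
Here $W$ and $U$ are compact subsets of Banach spaces. Solution operators of parametrized PDEs are the main example, and ordinary operator learning is the case $W=\{0\}$.

If $G$ is only known to have $r$ bounded Fréchet derivatives, then on the usual input classes the error of ReLU neural operators with $N$ parameters decays no faster than a power of $\log N$. This is the curse of parametric complexity of Lanthaler and Stuart [9]. Weihs and Schaeffer [20] extended it to Multiple Neural Operators (MNO). For Lipschitz input functions measured in $L^p$, with $d$ the larger of the two domain dimensions, their results place the worst-case error between
$$(\log N)^{-r(2+1/d)-\delta}\qquad\text{and}\qquad\Big(\frac{\log N}{\log\log N}\Big)^{-1/d}.\tag{1}$$
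They ask for the correct exponent and for upper bounds under higher regularity. Behind both problems is a general question: *which property of the input set and of the norm determines the cost of learning smooth operators?*

For Lipschitz functionals on $K$, the answer is given by the entropy numbers $e_n(K)$ [6, 8]. Local Taylor expansion then suggests the error $e_{\log N}(K)^r$ for smoothness $r$. In this paper we show that this prediction is wrong in general, and that the right quantities are the *Hilbertian entropy numbers*
$$h_n(K)=\sup\{e_n(BK):\ B:X\to H\text{ linear},\ \|B\|\le1,\ H\text{ a Hilbert space}\}.\tag{2}$$
Hilbert spaces carry smooth bump functions, so (2) readily yields lower bounds. Our main result is the converse. If $h_n(K)=O(n^{-\beta})$ with $\beta>1$, then no other smooth functions on $X$ force a slower rate.

### 1.1 Main Contributions

1. **A characterization in all Banach spaces.** For $r\ge2$ and $\beta>1$, the error of MNO is $O((\log N)^{-r\beta})$ if and only if $h_n(W)$ and $h_n(U)$ are $O(n^{-\beta})$ (Theorem 3.1). The input sets are arbitrary compact convex symmetric sets. Nothing is assumed about the norms, and no logarithm is lost.

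2. **The exact range of validity.** The characterization fails for every $0<\beta\le1$, including the endpoint (Proposition 3.2).

3. **Minimax rates.** If the Hilbertian entropy numbers have orders $n^{-\beta_W}$ and $n^{-\beta_U}$ with $\beta_W,\beta_U>1$, the optimal error has order $(\log N)^{-r\min\{\beta_W,\beta_U\}}$. With $n_\alpha$ tasks and $n_u$ inputs per task, the minimax risk has order
$$(\log n_\alpha)^{-2r\beta_W}+(\log(n_\alpha n_u))^{-2r\beta_U}$$
(Theorem 3.3).

4. **Hölder classes in $L^p$.** For these classes the exponent is given by (2) below the threshold as well (Theorem 3.4). In the setting of (1), the true order is $(\log N)^{-r/d}$ for $p\ge2$, but $(\log N)^{-r/d-r/2}$ for $p=1$.

### 1.2 Related Works

**Multi-task and multiple operator learning.** MNO was introduced in [22], and its generalization under hierarchical sampling was studied in [21, 20]. Upper bounds for operators with several Sobolev inputs appear in [23].

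**Approximation and statistical complexity.** The closest results are listed below.

| Setting | Result | References |
|---|---|---|
| Lipschitz functionals | logarithmic widths, exponential entropy | [15, 8] |
| $C^r$ operators on sets containing cubes | lower bounds for parameters and samples | [9, 7, 20] |
| Operators on general compact sets | bounds through widths and entropy in the given norm | [12] |
| Hilbert inputs with a fixed product law | minimax risk bounds | [1, 13] |
| Holomorphic maps | algebraic rates | [5, 11] |

The lower bounds in the second row come without matching upper bounds. We know of no earlier characterization for smooth operators on general Banach spaces.

**Geometric methods.** Definition (2) is an entropy analogue of the $s$-numbers obtained by composing with operators into Hilbert space [17]. Our Hahn–Banach argument follows the factorization theory of Kwapień and Maurey [18]. We also use Pisier's regular ellipsoids [19], Maurey's empirical method, and a form of local reflexivity. The Wills functional serves as our measure of information under Gaussian noise, a role studied by Mourtada [16]. The new ingredients are a deconvolution valid in every Banach space (Lemma A.4) and the analysis of an optimally chosen Gaussian (Proposition A.10).

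**Organization of the paper.** Section 2 fixes the setting and Section 3 states the results. All proofs are in the Appendix.

## 2 Background

### 2.1 General Notation

All spaces are real. We write $|\cdot|$ for Hilbert norms, $g$ for a standard Gaussian vector and $\phi$ for its density. The Gaussian width of $L\subset\mathbb R^n$ is $\ell(L)=\mathbb E\sup_{y\in L}\langle g,y\rangle$.

The least number of translates of $D$ covering $L$ is $\mathcal N(L,D)$, and we write $\mathcal N(L,t)$ when $D$ is a ball of radius $t$. Entropy numbers are $e_n(L)=\inf\{t:\mathcal N(L,t)\le2^n\}$.

Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on the fixed data of the problem. They never depend on a budget, an accuracy or an auxiliary dimension.

A *rate* is a function $a:[1,\infty)\to(0,\infty)$ such that $t^\beta a(t)$ is nonincreasing and $t^{\beta'}a(t)$ is nondecreasing for some $0<\beta\le\beta'$. It is *admissible* if one can take $\beta>1$. Up to constants, this includes $t^{-\beta}(\log 2t)^b$ for all $\beta>1$ and $b\in\mathbb R$.

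### 2.2 Assumptions

Fix $r\ge2$, and write $r=k+\theta$ with $k$ an integer and $0<\theta\le1$. Let $\mathcal F^r(X)$ be the set of $k$ times Fréchet differentiable $F:X\to\mathbb R$ with
$$\|D^iF(w)\|\le1\quad(0\le i\le k),\qquad\|D^kF(w)-D^kF(w')\|\le\|w-w'\|^\theta$$
for all $w,w'\in X$. For integer $r$ it contains the unit ball of $C^r(X)$ used in [7].

**S.1** The sets $W\subset X_W$ and $U\subset X_U$ are compact, convex and symmetric subsets of Banach spaces. The product $X_W\times X_U$ has the maximum norm, and $\Omega_V=[0,1]^{d_V}$.

Let $\mathcal H^r$ be the class of maps $G:X_W\times X_U\to C(\Omega_V)$ satisfying the following.

**O.1** For every $x\in\Omega_V$, the functional $(\alpha,u)\mapsto G[\alpha][u](x)$ belongs to $\mathcal F^r(X_W\times X_U)$.

**O.2** Every output $G[\alpha][u]$ is $1$-Lipschitz on $\Omega_V$.

Assumption S.1 is in force throughout. Approximation errors are measured in the supremum norm on $W\times U\times\Omega_V$.

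### 2.3 Approximation and Statistical Complexity

As in [20], an MNO is a map
$$\sum_{i,j,q}\theta_{ijq}\,l_i(M_W\alpha)\,b_j(M_Uu)\,\tau_q(x),$$
where $l_i,b_j,\tau_q$ are ReLU networks and the encoders $M_W,M_U$ are linear maps into finite-dimensional spaces. Its size is the number of nonzero coefficients, weights and biases. Define
$$\mathfrak E(N)=\sup_{G\in\mathcal H^r}\ \inf_{\text{MNO of size}\le N}\|G-\mathrm{MNO}\|_\infty,\qquad\mathfrak B(N)=e_N(\mathcal H^r).$$
Thus $\mathfrak B(N)$ is the best worst-case error of any model stored in $N$ bits.

The sampling model is that of [21, 20]. One draws $n_\alpha$ tasks from $\mu_\alpha$, then $n_u$ inputs per task from $\mu_u$, then $n_x$ points per input from $\mu_x$, all independently. The values of $G$ are observed with i.i.d. centered sub-Gaussian noise, independent of these draws and of fixed variance proxy, possibly zero. The minimax risk is
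$$\mathfrak R=\inf_{\widehat G}\ \sup_{G\in\mathcal H^r}\ \sup_{\mu_\alpha,\mu_u,\mu_x}\mathbb E\int(\widehat G-G)^2\,d\mu_\alpha\,d\mu_u\,d\mu_x,$$
where the measures range over the Borel probability measures on $W$, $U$ and $\Omega_V$.

### 2.4 Results Used in the Proofs

For compact $L\subset\mathbb R^n$, the logarithmic Wills functional $\Lambda(L)$ is defined by
$$e^{\Lambda(L)}=(2\pi)^{-n/2}\int e^{-\operatorname{dist}(z,L)^2/2}\,dz=\mathbb E\exp\sup_{y\in L}\big(\langle g,y\rangle-\tfrac12|y|^2\big).\tag{3}$$

**T.1** [3] A feedforward architecture with $P$ parameters and $J$ ReLU units has VC dimension $O(P(J+1))$.

**T.2** [19, Chapter 7] Let $1<q<2$. Every symmetric convex body $L\subset\mathbb R^n$ has a centered ellipsoid $D$ such that $\mathcal N(L,tD)$ and $\mathcal N(D,tL)$ are at most $\exp(C_qnt^{-q})$ for all $t\ge1$.

**T.3** [14, 16] For compact convex $L$, we have $\Lambda(L)\le\ell(L)$.

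**T.4** [2] If $|y_j|\le j^{-b}$ in a Hilbert space and $b>0$, then $e_n(\operatorname{conv}\{\pm y_j\})\le C_bn^{-b-1/2}$.

**T.5** [4] For $2<q<\infty$, the normalized $\ell_2$ and $\ell_q$ norms are $C_q$-equivalent on some subspace of $\mathbb R^n$ of dimension at least $c_qn^{2/q}$.

From [10] we use symmetrization, the contraction principle, and three Gaussian inequalities:

- Dudley: $\ell(L)\le C\int_0^\infty\sqrt{\log\mathcal N(L,t)}\,dt$.
- Sudakov: $\log\mathcal N(L,t)\le C\ell(L)^2/t^2$.
- Dual Sudakov: for any seminorm $\|\cdot\|$, the Euclidean unit ball has a $t$-net of size at most $\exp(C(\mathbb E\|g\|)^2/t^2)$.

## 3 Main Results

### 3.1 A Characterization of Approximation Rates

**Theorem 3.1 (Hilbertian Entropy Characterizes the Rate).** Let $r\ge2$ and $h_n=\max\{h_n(W),h_n(U)\}$. There is an absolute integer $C_0$ such that, for all $n\ge1$,
$$\min\{\mathfrak E(2^n),\mathfrak B(2^n)\}\gtrsim\min\{1,h_{C_0n}\}^r.\tag{4}$$
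For every admissible rate $a$, the following are equivalent:

1. $h_n=O(a(n))$;
2. $\mathfrak E(N)=O(a(\log N)^r)$;
3. $\mathfrak B(N)=O(a(\log N)^r)$.

The rate in 2 is attained with bounded linear encoders, weights of magnitude at most $N$, and depth depending only on $r$ and $d_V$.

The lower bound allows any depth, real weights of any size, and arbitrary linear encoders. Condition 1 does not involve $r$. Hence an admissible rate holds for one $r\ge2$ exactly when it holds for all of them.

The upper bound rests on the following observation. Adding the noise $\sum g_iv_i$ changes the mean of a twice differentiable function by $O(\sum\|v_i\|^2)$, even when the norm of the noise is much larger. After a correction, the change is $O((\sum\|v_i\|^2)^{r/2})$. If the noise hides all but $m$ bits of the input, the smoothed function can be approximated with $e^{O(m)}$ parameters.

We choose the noise that best balances these two effects. Its optimality condition produces a contraction into Hilbert space, and this is how (2) enters.

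**Remark (Examples).** Always $h_n(K)\le e_n(K)$, with equality in Hilbert spaces. For $X=C(\Omega)$ with $\Omega$ compact, the little Grothendieck theorem [18] dominates each contraction into Hilbert space by $\sqrt{\pi/2}\,\|\cdot\|_{L^2(\mu)}$ for some probability measure $\mu$. Therefore
$$h_n(K)\asymp\sup_\mu e_n\big(K;L^2(\mu)\big).$$
Operators that are smooth in the supremum norm are thus governed by the uniform entropy of empirical process theory.

**Remark (Concatenated DeepONet).** All our results also hold for the concatenated DeepONet of [20]. The lower bounds are unchanged. For the upper bounds, use hat functions in all features jointly in Step 2 of Proposition A.7.

### 3.2 Sharpness of the Threshold

**Proposition 3.2 (Failure for $\beta\le1$).** Let $r\ge2$ and $U=\{0\}$. There are compact convex symmetric sets $W$ with the following properties, for large $n$.

1. In $\ell_q$, for any even $q\ge4$: $h_n(W)\lesssim n^{-(1-1/q)}$, but $\mathfrak E(2^n),\mathfrak B(2^n)\gtrsim(\log n)^{-r}$.
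2. In $c_0$: $h_n(W)\lesssim n^{-1}$, but $\mathfrak E(2^n),\mathfrak B(2^n)\gtrsim n^{1-r}(\log n)^{-r}$.

Consequently, for $a(t)=t^{-\beta}$, the equivalence in Theorem 3.1 holds in all Banach spaces if and only if $\beta>1$.

### 3.3 Minimax Rates

**Theorem 3.3 (Minimax Rates for Smooth Multiple Operator Maps).** Suppose that $h_n(W)\asymp a_W(n)$ and $h_n(U)\asymp a_U(n)$ for admissible rates $a_W,a_U$.

1. For $N\ge3$,
$$\mathfrak E(N)\asymp\mathfrak B(N)\asymp a_W(\log N)^r+a_U(\log N)^r.$$
2. There is a single $G\in\mathcal H^r$ whose best MNO error has this order for all $N\ge3$.
3. Uniformly in $n_\alpha\ge3$ and $n_u,n_x\ge1$,
$$\mathfrak R\asymp a_W(\log n_\alpha)^{2r}+a_U(\log(n_\alpha n_u))^{2r}.$$
Least squares over a finite set of MNOs attains this rate.

For approximation, a family of operators costs as much as the harder of its two arguments. For learning, the two arguments have different budgets. Inputs are pooled across tasks, while the dependence on the task is learned only at the rate allowed by $n_\alpha$.

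### 3.4 Hölder Input Classes in $L^p$

Let $K$ be the unit ball of the Hölder space $C^s([0,1]^d)$, viewed in $L^p$, where $s>0$ and $1\le p\le\infty$. For integer $s$ we mean $C^{s-1,1}$, so $s=1$ gives the input classes of [20] up to scaling. Put
$$\kappa=\frac sd,\qquad\gamma=\Big(\frac1p-\frac12\Big)_+,\qquad\beta=\min\Big\{\kappa+\gamma,\ \frac{\kappa}{1-2\gamma}\Big\},\tag{5}$$
with $\kappa/0=\infty$. Call the parameters *critical* if $1<p<2$ and $\kappa=1-1/p$.

**Theorem 3.4 (Sharp Exponents for Hölder Classes).** The conclusions of Theorem 3.3 remain true if either or both input sets are noncritical Hölder balls, with the rate $t^{-\beta}$ from (5). No restriction on $\beta$ is needed. For critical parameters, the lower bounds hold with $t^{-1/2}$ and the upper bounds with $t^{-1/2}(4+\log t)$.

**Remark (Dimension Does Not Identify the Harder Argument).** Take Lipschitz tasks on a three-dimensional domain in $L^1$, and Lipschitz inputs on a two-dimensional domain in $L^2$. Then $\beta_W=5/6$ and $\beta_U=1/2$. The argument with the smaller domain dimension determines the approximation rate. In $L^1$ the exponent $\beta$ exceeds $1/2$ in every dimension.

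## 4 Conclusion

For operators with at least two derivatives, approximation and statistical complexity are determined by the Hilbert space images of the input sets. This holds in every Banach space above the exact threshold $\beta=1$, and for Hölder classes below it.

We do not treat $1<r<2$, or operators whose derivatives are bounded only near the input set. For critical Hölder parameters, a power of $\log\log N$ separates our bounds. For general sets below the threshold, Proposition 3.2 shows that another invariant is needed.

# Appendix

## A A Characterization of Approximation Rates

### A.1 Lower Bounds

In this subsection a *network* is any feedforward ReLU graph composed with a linear encoder. Freezing $(u,x)$ or $(\alpha,x)$ in an MNO of size $N$ gives a network with at most $N$ units.

**Lemma A.1 (Shattering).** Let $n\ge2$, and suppose that $K$ contains $\binom n2$ points lying in a subspace of dimension at most $n$. Let $\mathcal G$ be a family of functions that takes every pattern of values $\pm\varepsilon$ at these points. Then for some $F\in\mathcal G$, every network with error less than $\varepsilon$ on $K$ has at least $c\sqrt n-1$ units.

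*Proof.* Suppose that $J$ units suffice for every $F$. On the subspace, the encoder can be absorbed into the weights. All these networks are then instances of one architecture with $n$ inputs, $J$ ordered units and an output, each connected to all earlier nodes. It has at most $(J+1)(n+J+1)$ parameters and shatters the points. By T.1, $n^2\lesssim(J+1)^2(n+J+1)$. ∎

For $0<\rho\le1$, call a smooth function $F$ *$\rho$-flat* if $\|D^iF\|\le C\rho^{r-i}$ for $0\le i\le k+1$. Then $cF\in\mathcal F^r$, because $\min\{\rho^\theta,\rho^{\theta-1}t\}\le t^\theta$.

**Lemma A.2 (Bump Functions).** Let $K$ be convex, $B$ a contraction into Hilbert space, and $0<\rho\le1$. Suppose that $w_1,\dots,w_P\in K$ satisfy $|Bw_i-Bw_j|\ge\rho$ for $i\ne j$.

(a) The $\rho$-flat functions take every pattern of values $\pm\rho^r$ at these points.

(b) For some $\rho$-flat $F$, every network with error less than $(\rho/4)^r$ on $K$ has at least $cP^{1/6}-1$ units.

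*Proof.* (a) Fix a smooth $\chi$ supported in $[-1/9,1/9]$ with $\chi(0)=1$. Take
$$\rho^r\sum_i\pm\chi\big(|B(w-w_i)|^2/\rho^2\big).$$
The summands have disjoint supports.

(b) Select points greedily, keeping the sums $Bw_i+Bw_j$, $i<j$, separated by $\rho/2$. Two sums that share an index are automatically separated. Each triple $(i,j,l)$ of selected indices excludes at most one candidate $w$ through
$$|B(w+w_i-w_j-w_l)|<\rho/2.$$
Triples with $i=l$ exclude the points already selected. We therefore obtain $n\ge P^{1/3}$ points.

Their $\binom n2$ midpoints lie in $K$, span at most $n$ dimensions, and have $\rho/4$-separated images. Apply (a) and Lemma A.1. ∎

*Proof of (4).* By symmetry consider $W$, and let $\rho<\min\{1,h_{C_0n}(W)\}$. There are $P>2^{C_0n}$ points as in Lemma A.2. Use the maps $G[\alpha][u](x)=cF(\alpha)$. For $C_0$ large, part (b) gives $\mathfrak E(2^n)\gtrsim\rho^r$. Part (a) gives $2^P$ maps separated by $c\rho^r$, so $\mathfrak B(2^n)\gtrsim\rho^r$. ∎

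### A.2 From Gaussian Smoothing to Networks

Let $S^2X$ be the linear span of the tensors $v\otimes v$ with $v\in X$. Write $Q\le Q'$ if $Q'-Q$ is a finite sum of such tensors, and put
$$\nu(Q)=\inf\Big\{\sum_i\|v_i\|^2:\ Q\le\sum_iv_i\otimes v_i\Big\},$$
where the sums are finite. The functional $\nu$ is finite and sublinear on $S^2X$. For linear $S:\mathbb R^n\to X$, let $Q_S=\sum_iSe_i\otimes Se_i$ be the covariance of $Sg$.

**Definition A.3.** Let $m\ge1$. A compact convex symmetric set $L\subset\mathbb R^n$ is *$m$-small* if $\mathcal N(L,\sqrt m)\le e^m$ and $\ell(L)\le e^m$.

A *section* of $K\subset X$ is a set $K\cap E$, where $E$ is spanned by finitely many elements of $K$. We call $K$ *$(\rho,m)$-smoothable* if for every section there are an integer $n$ and linear maps $\xi:E\to\mathbb R^n$, $S:\mathbb R^n\to X$ and $Y:E\to X$ such that:

- $\nu(Q_S)\le\rho^2$, and $\xi(K\cap E)$ is $m$-small;
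- $\operatorname{rank}Y\le e^m$;
- $\|Yw\|\le\rho$ and $\|w-S\xi w-Yw\|\le\rho^r$ for all $w\in K\cap E$.

This property is preserved when $\rho$ or $m$ increases. The map $Y$ is needed only in Appendix D.

**Lemma A.4 (Deconvolution).** Suppose that $\nu(Q_S)\le2\rho^2$. For every $F\in\mathcal F^r(X)$ there is $\widetilde F\in C_r\mathcal F^r(X)$ such that
$$|F(w)-\mathbb E\widetilde F(w+Sg)|\le C_r\rho^r\qquad\text{for all }w\in X.$$

*Proof.* Choose nonzero $v_i$ with $\sum\|v_i\|^2\le3\rho^2$ and $Q_S\le\sum v_i\otimes v_i$. Define
$$P_tF(w)=\mathbb EF\Big(w+\sqrt t\sum_ig_iv_i\Big).$$
The vector $\sum g_iv_i$ has the law of $Sg$ plus an independent Gaussian vector. Averaging translates preserves $\mathcal F^r$. It therefore suffices to find $F_1\in C_r\mathcal F^r$ with $\|F-P_1F_1\|_\infty\le C_r\rho^r$.

If $r=2$, then $|\mathbb EF(w+g_iv_i)-F(w)|\le\|v_i\|^2/2$ for all $w$. Adding the vectors one at a time shows that $F_1=F$ works.

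If $r>2$, then $k\ge2$. Choose $c_0,\dots,c_k$ such that $\sum_jc_jf(j)=f''(0)/2$ for all polynomials $f$ of degree at most $k$. Put
$$AF(w)=\sum_i\frac{\|v_i\|^2}{\rho^2}\sum_{j=0}^kc_jF\Big(w+j\rho\frac{v_i}{\|v_i\|}\Big),\qquad\mathcal LF=\frac12\sum_iD^2F[v_i,v_i].$$
Taylor's formula gives $\|(\mathcal L-A)F\|_\infty\le C_r\rho^r$.

The operator $A$ is convolution with a signed measure of total variation at most $3\sum|c_j|$. Hence $e^{-tA}$, for $0\le t\le1$, is convolution with a measure of total variation at most $C_r$. These operators commute with $P_t$. Since $D^2F$ is bounded and uniformly continuous,
$$\frac d{dt}P_te^{-tA}F=P_te^{-tA}(\mathcal L-A)F.$$
Integrate over $[0,1]$ and take $F_1=e^{-A}F$. ∎

**Lemma A.5 (Gaussian Convolutions on Small Sets).** Let $L$ be $m$-small, $0<\delta<1$ and $Z=e^m/\delta$. For measurable $f$ with $|f|\le1$, write $\bar f(y)=\mathbb Ef(y+g)$. There are an absolute constant $C$ and an integer $J\le Z^C$ such that the following hold.

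(a) Each $\bar f$ is within $\delta$ on $L$ of a function
$$\frac1J\sum_{j=1}^J\psi_j\big(\langle z_j,y\rangle-\tfrac12|y|^2\big).$$
The supremum norms and Lipschitz constants of the $\psi_j$, and the numbers $\sup_L|\langle z_j,\cdot\rangle|$, are at most $Z^C$.

(b) The function $|y|$ is within $\delta$ on $L$ of $J^{-1}\sum_j|\langle z_j',y\rangle|$, where $\sup_L|\langle z'_j,\cdot\rangle|\le Z^C$.

(c) The functions $\bar f$ have a $\delta$-net on $L$ with at most $\exp(Z^C)$ elements.

*Proof.* It suffices to obtain errors $O(\delta)$. By symmetry of $L$,
$$R:=\max_L|y|\le2\ell(L)\le2e^m.$$
Cover $L$ by at most $e^m$ balls of radius $\sqrt m$. By convexity we may take their centers $y_i$ in $L$. Let $\pi$ be the average of the densities $\phi(\cdot-y_i)$, and set
$$p_y(z)=\frac{\phi(z-y)}{\pi(z)}=\exp\big(\langle z,y\rangle-\tfrac12|y|^2+b(z)\big),\qquad b=\log\frac\phi\pi.$$
Then $\bar f(y)=\mathbb E_\pi fp_y$. For $y\in L$ we have
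$$\mathbb E_\pi p_y^2\le e^m\min_ie^{|y-y_i|^2}\le e^{2m}.$$

(a) Let $T=e^{2m}/\delta$. Replacing $p_y$ by $\min\{p_y,T\}$ changes $\bar f(y)$ by at most $\delta$. Draw $z_j$ independently from $\pi$, and put
$$\psi_j(t)=f(z_j)\min\{T,e^{t+b(z_j)}\}.$$
These functions are bounded by $T$ and are $T$-Lipschitz.

Each $z_j$ is a point of $L$ plus a standard Gaussian vector. For independent signs $\epsilon_j$, it follows that
$$\mathbb E\sup_{y\in L}\Big|\sum_j\epsilon_j\big(\langle z_j,y\rangle-\tfrac12|y|^2\big)\Big|\le\sqrt J\,\big(\ell(L)+2R^2\big).$$
By symmetrization and contraction, the expected uniform deviation of the empirical average from its mean is at most $CT(1+\ell(L)+R^2)/\sqrt J$. Also,
$$\mathbb E\max_j\sup_L|\langle z_j,\cdot\rangle|\le J(\ell(L)+R^2).$$
Choose $J$ to be a large power of $Z$, rounded up, and apply Markov's inequality to both quantities.

(b) Apply the same argument to $|y|=\sqrt{\pi/2}\,\mathbb E|\langle g,y\rangle|$. The expected deviation is $O(\ell(L)/\sqrt J)$.

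(c) Every $\bar f$ is $1$-Lipschitz. By Sudakov's inequality, $L$ has a $\delta$-net $D$ with $\log|D|\le CZ^2$. On $L^2(\pi)$, the finite-rank seminorm $\max_{y\in D}|\langle\cdot,p_y\rangle|$ has Gaussian mean at most $e^m\sqrt{2\log(2|D|)}$. The dual Sudakov inequality gives a $\delta$-net of the unit ball of $L^2(\pi)$, in this seminorm, with at most $\exp(CZ^4)$ elements. Two functions $\bar f$ assigned to the same element differ by at most $4\delta$ on $L$. ∎

The next lemma is a form of local reflexivity. It lets us make encoders continuous.

**Lemma A.6 (Bounded Encoders).** Let $K\subset X$ be compact, convex and symmetric. Let $M:\operatorname{span}K\to\mathbb R^n$ be linear and bounded on $K$, and let $\delta>0$. There is a bounded linear $M':X\to\mathbb R^n$ such that every $w\in K$ has a $w'\in K$ with $\|w-w'\|\le\delta$ and $|M'w-Mw'|\le\delta$.

*Proof.* By compactness, there is a bounded linear map $A$ from $X$ into a Euclidean space such that $|Aw-Aw'|\le\delta$ implies $\|w-w'\|\le\delta$ on $K$. Let $s$ be the support function of the bounded convex set $(A,M)K$. Choose finitely many directions $\zeta_i$ and a number $\eta>0$ such that the polyhedron
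$$\{y:\langle\zeta_i,y\rangle\le s(\zeta_i)+\eta\text{ for all }i\}$$
lies within distance less than $\delta$ of $(A,M)K$.

The families $(t_i,w_i)$ with $t_i\ge0$, $\sum t_i=1$ and $w_i\in t_iK$ form a compact convex set. On it consider
$$\sum_i\big[\langle\zeta_i,(Aw_i,M'w_i)\rangle-t_is(\zeta_i)\big].$$
This is affine and continuous in the family, and affine in $M'$. For any one family it is nonpositive if we choose a bounded $M'$ agreeing with $M$ on the finitely many $w_i$. By the minimax theorem, one bounded $M'$ makes it at most $\eta$ for all families. Thus $(A,M')K$ lies in the polyhedron. ∎

**Proposition A.7 (Approximation on Smoothable Sets).** Let $0<\rho\le1$ and $m\ge1+\log(1/\rho)$. Suppose that $W$ and $U$ are $(\rho,m)$-smoothable. Then, with $C=C(r,d_V)$:

1. Every $G\in\mathcal H^r$ is within $C\rho^r$ of an MNO with bounded encoders, depth at most $C$, and size and weights at most $e^{Cm}$.
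2. The class $\mathcal H^r$ contains a $C\rho^r$-net with at most $\exp(e^{Cm})$ elements.

*Proof.* **Step 1: representation on sections.** Fix sections $W_0$ and $U_0$, and let $\xi,S,Y$ be the direct sums of their maps. Then $\nu(Q_S)\le2\rho^2$, and $\xi(W_0\times U_0)$ is $2m$-small.

For $F\in\mathcal F^r(X_W\times X_U)$ and $w=(\alpha,u)\in W_0\times U_0$, Lemma A.4 and Taylor's formula give
$$F(w)=\sum_{i=0}^k\frac1{i!}\,\mathbb E\,D^i\widetilde F\big(S(\xi w+g)\big)[Yw,\dots,Yw]+O(\rho^r).$$
Expand the two components of $Yw$ in Auerbach bases of their ranges, so that the basis vectors and coordinate functionals have norm one. This yields
$$F(w)=\sum_I\eta_I(w)\,\bar f_I(\xi w)+O(\rho^r).\tag{6}$$
There are at most $e^{Cm}$ terms, and $|f_I|\le C$. Each $\eta_I$ is independent of $F$ and is a product of at most $k$ linear functionals. Each of these functionals is bounded by $1$ on the section and depends on only one of $\alpha$ and $u$.

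**Step 2: networks on sections.** Apply Lemma A.5(a) to every $\bar f_I$ with $\delta=e^{-C'm}$, where $C'$ is large enough that the total error is at most $\rho^r$. In $|\xi w|^2=|\xi_W\alpha|^2+|\xi_Uu|^2$, replace both norms using Lemma A.5(b), with a still smaller $\delta$ of the same form.

We obtain $F$, up to $O(\rho^r)$, as a sum of $e^{Cm}$ terms $\Theta(s(\alpha),s'(u))$. The feature vectors $s,s'\in\mathbb R^{k+2}$ consist of the factors of $\eta_I$, the relevant part of $\langle z_j,\xi w\rangle$, and the approximate norm. Each is computed exactly by a two-layer ReLU network from $e^{Cm}$ linear functionals. The functionals, the features, and the supremum and Lipschitz constant of $\Theta$ on a box containing the features are all at most $e^{Cm}$.

For $s\in\mathbb R^b$, define
$$\operatorname{hat}(s)=\big(1+\min\{0,s_1,\dots,s_b\}-\max\{0,s_1,\dots,s_b\}\big)_+.$$
This is a ReLU network whose size depends only on $b$. For $j\in\mathbb Z^b$, the value $\operatorname{hat}(s-j)$ is the probability that $\lfloor s+t(1,\dots,1)\rfloor=j$, where $t$ is uniform on $[0,1]$. These functions therefore form a partition of unity.

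Use them on a grid of mesh $e^{-C''m}$, separately in $s$ and $s'$, with the grid values of $\Theta$ as coefficients. This approximates $F$ within $C\rho^r$ by $e^{Cm}$ products of a network in $\alpha$ and a network in $u$.

Now take hat functions $\tau_q$ on a grid $(x_q)$ in $\Omega_V$ of mesh $1/\lceil\rho^{-r}\rceil$. By O.2, $G$ is within $C\rho^r$ of $\sum_qG[\alpha][u](x_q)\tau_q(x)$. Approximate each coefficient as above. Since the $\tau_q$ form a partition of unity, we get the required MNO on $W_0\times U_0\times\Omega_V$.

**Step 3: passage to $W\times U$.** By Hahn–Banach, the encoder functionals extend to $\operatorname{span}W$ and $\operatorname{span}U$ with the same bounds on $W$ and $U$. Consider all MNOs obeying our bounds on depth, size, number of units, weights, encoder dimension and encoder values. There are finitely many architectures, so Tychonoff's theorem shows that this set is compact for pointwise convergence.

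Those with error at most $C\rho^r$ on a given pair of sections form a nonempty closed subset. These subsets have the finite intersection property. Hence one MNO works on all of $W\times U$. Lemma A.6 and uniform continuity make its encoders bounded, at an arbitrarily small cost in error.

**Step 4: entropy.** Apply Lemma A.5(c) to each term of (6) and each $x_q$. This gives a $C\rho^r$-net on $W_0\times U_0\times\Omega_V$ with at most $\exp(e^{Cm})$ elements. A finite subset of $\mathcal H^r$ with pairwise distances greater than $2C\rho^r$ already has this property on some pair of sections. Its size therefore obeys the same bound. A maximal such subset is the required net. ∎

### A.3 Choosing the Gaussian

We first record some consequences of (3). The functional $\Lambda$ is independent of the ambient space, monotone under inclusion, and additive on orthogonal products. The functional $e^\Lambda$ is subadditive on unions. For a segment,
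$$e^{\Lambda([-y,y])}=1+2|y|/\sqrt{2\pi}.\tag{7}$$

Also, $\Lambda(PL)\le\Lambda(L)$ for every orthogonal projection $P$. To see this, fix $Pz$, choose $y\in L$ with $Py$ nearest to $Pz$, and integrate $\phi(z-y)$ over the remaining coordinates of $z$.

Let $L$ be a convex body and $\Pi$ the nearest-point map onto $L$. This map is $1$-Lipschitz and is the gradient of a convex function. So $D\Pi$ is symmetric with $0\le D\Pi\le I$ almost everywhere. Define
$$\Gamma=\mathbb E\,D\Pi(z),\qquad\text{where $z$ has density proportional to }e^{-\operatorname{dist}(z,L)^2/2}.$$

**Lemma A.8 (Gradient of the Wills Functional).**

(a) The derivative of $A\mapsto\Lambda(AL)$ at $A=I$ in the direction $H$ is $\operatorname{tr}(H\Gamma)$.

(b) For every orthogonal projection $P$, we have $(\log2)\operatorname{tr}(P\Gamma)\le\Lambda(2PL)$.

*Proof.* (a) Put $V_A(z)=\min_{y\in L}|z-Ay|^2/2$. At $A=I$ the minimizer is unique, so the derivative in the direction $H$ is $-\langle z-\Pi z,H\Pi z\rangle$. Moreover $\nabla V_I=z-\Pi z$. Differentiating under the integral and integrating by parts, we find that the derivative of $\Lambda$ is
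$$\mathbb E\langle\nabla V_I,H\Pi\rangle=\mathbb E\operatorname{div}(H\Pi)=\operatorname{tr}(H\Gamma).$$

(b) Let $\Psi(z)=z+P\Pi z$. If $\Psi(z)=\Psi(z')$, then $z-z'$ lies in the range of $P$, and
$$|z-z'|^2=-\langle z-z',\Pi z-\Pi z'\rangle\le0.$$
So $\Psi$ is injective. Since $1+t\ge2^t$ on $[0,1]$,
$$\det D\Psi=\det(I+P\,D\Pi\,P)\ge2^{\operatorname{tr}(P\,D\Pi)}.$$
Furthermore,
$$\operatorname{dist}(\Psi(z),(I+P)L)\le|\Psi(z)-(I+P)\Pi z|=\operatorname{dist}(z,L).$$
A change of variables and Jensen's inequality now give
$$\Lambda((I+P)L)\ge\Lambda(L)+(\log2)\operatorname{tr}(P\Gamma).$$
On the other hand, $(I+P)L$ lies in the orthogonal product of $(I-P)L$ and $2PL$. Hence $\Lambda((I+P)L)\le\Lambda(L)+\Lambda(2PL)$. ∎

**Lemma A.9 (A Projection with Small Wills Functional).** Let $1<q<2$, and let $L\subset\mathbb R^n$ be a symmetric convex body with $\mathcal N(L,\sigma)\le2^n$. There is an orthogonal projection $P'$ of rank at least $n/2$ with
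$$\Lambda(2P'L)\le C_q\,n\,(\sigma^2/n)^{q/(2+q)}.$$

*Proof.* Take $D$ from T.2, with semiaxes $s_1\ge\dots\ge s_n$. Then $\mathcal N(D,\sigma)\le e^{Cn}$. Project onto the first $j=\lceil n/2\rceil$ axes and compare volumes. This gives $(s_j/\sigma)^j\le e^{Cn}$, so $s_j\le C\sigma$. Let $P'$ project onto the axes $j,\dots,n$.

The bound on $\mathcal N(L,tD)$ extends to $t<1$, with a larger constant, because $\mathcal N(D,tD)\le(3/t)^n$. Therefore
$$\log\mathcal N(2P'L,t)\le Cn(\sigma/t)^q\qquad\text{for all }t>0.$$
Cover $2P'L$ by balls of radius $t$. Apply T.3 and Dudley's inequality to its intersection with each ball. By subadditivity,
$$\Lambda(2P'L)\le Cn(\sigma/t)^q+C_q\,t\sqrt{n(\sigma/t)^q}.$$
Choose $t$ so that $t^2=n(\sigma/t)^q$. ∎

**Proposition A.10 (The Optimal Gaussian).** Let $K\subset X$ be compact, convex and symmetric, and suppose that $h_n(K)\le a(n)$ for an admissible rate $a$. Then $K$ is $(Ca(m),Cm)$-smoothable for every $m\ge1$.

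*Proof.* Extend $a$ to $(0,1)$ by $a(t)=a(1)t^{-\beta}$. Fix a nontrivial section $K_0=K\cap E$. No constant below depends on $E$.

**Step 1: a variational problem.** For positive definite $Q\in S^2E$, put $\Phi(Q)=\Lambda(Q^{-1/2}K_0)$, computed in any basis of $E$. For real $m>0$, set $\lambda=m/a(m)^2$ and
$$f(m)=\min_Q\{\Phi(Q)+\lambda\nu(Q)\}.$$
The minimum exists. Indeed, $\nu(Q)\ge Q(w^*,w^*)$ whenever $\|w^*\|\le1$, so sublevel sets are bounded. By (7), $\Phi(Q)\to\infty$ when $Q$ degenerates.

Let $Q_m$ be a minimizer, and choose coordinates on $E$ in which $Q_m=I$. Write $L$ for $K_0$ in these coordinates, and let $\Gamma$ be its matrix from Lemma A.8.

**Step 2: optimality produces a contraction.** By Lemma A.8(a), the derivative of $\Phi$ at $I$ in the direction $T$ is $-\operatorname{tr}(T\Gamma)/2$. Sublinearity gives $\nu(I+tT)\le\nu(I)+t\nu(T)$ for $t>0$. Minimality in the direction $T$, and along the ray through $I$, therefore yields
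$$\operatorname{tr}(T\Gamma)\le2\lambda\nu(T)\quad(T\in S^2E),\qquad\operatorname{tr}\Gamma=2\lambda\nu(Q_m).\tag{8}$$

By Hahn–Banach, $T\mapsto\operatorname{tr}(T\Gamma)/(2\lambda)$ extends to a linear functional $\omega\le\nu$ on $S^2X$. Since $\nu(w\otimes w)\le\|w\|^2$ and $\nu(-w\otimes w)=0$, we have
$$0\le\omega(w\otimes w)\le\|w\|^2.$$
This quadratic form defines a contraction $B$ from $X$ into a Hilbert space, and
$$|Bw|^2=\langle\Gamma w,w\rangle/(2\lambda)\qquad(w\in E).$$

**Step 3: the eigenvalues of $\Gamma$.** Let $\mu_1\ge\mu_2\ge\dots$ be these eigenvalues, all in $[0,1]$. Fix $n$ with $\mu_n>0$, and let $P$ project onto the first $n$ eigenvectors. On $E$ we have $|Pw|^2\le(2\lambda/\mu_n)|Bw|^2$. The hypothesis on $h_n(K)$ therefore implies
$$\mathcal N(PL,\sigma)\le2^n,\qquad\sigma^2=8\lambda a(n)^2/\mu_n.$$
Apply Lemma A.9 to $PL$, and apply Lemma A.8(b) to the resulting projection $P'\le P$:
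$$\frac{n\mu_n}2\le\operatorname{tr}(P'\Gamma)\le Cn\Big(\frac{\lambda a(n)^2}{n\mu_n}\Big)^{q/(2+q)}.$$
For $n\ge m$ we have $\lambda a(n)^2/n\le(m/n)^{2\beta+1}$. Solving for $\mu_n$ gives
$$\mu_n\le C(m/n)^b,\qquad b=\frac{(2\beta+1)q}{2+2q}.$$
Since $\beta>1$, we can fix $q<2$ with $b>1$. Hence
$$\operatorname{tr}\Gamma\le\int_0^\infty\min\{1,C(m/t)^b\}\,dt\le Cm.$$
By (8), $\nu(Q_m)\le Ca(m)^2$ for every $m>0$.

**Step 4: the value of $\Phi$.** Using $Q_{m/2}$ as a competitor gives
$$f(m)\le f(m/2)+Cm\,\frac{a(m/2)^2}{a(m)^2}\le f(m/2)+Cm.$$
As $m\to0$ we have $\lambda\to0$, and $\Phi(tQ)\to0$ as $t\to\infty$. So $f(m)\to0$ as $m\to0$. Iteration yields $\Lambda(L)\le f(m)\le Cm$.

**Step 5: $L$ is small.** Let $m\ge1$, and choose $m'\asymp m$ with $m'\ge\max\{1,\Lambda(L)\}$. By (7), $R=\max_L|y|\le2e^{m'}$. Jensen's inequality in (3) gives $\ell(L)\le m'+R^2/2\le e^{Cm}$.

Put $J=\lfloor2e^{m'}\rfloor+1$ and $t^2=8\log(2J)\le Cm$. Suppose that $L$ contained $J$ points $y_i$ separated by $t$. The Voronoi cell of $y_i$ would have mass at least $1-Je^{-t^2/8}=1/2$ under $\phi(\cdot-y_i)$. Then $e^{\Lambda(L)}\ge J/2>e^{m'}$, a contradiction. Hence $\mathcal N(L,t)\le2e^{m'}$.

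Thus $L$ is $Cm$-small. Take $\xi$ to be the coordinate map, $S=\xi^{-1}$ and $Y=0$. ∎

*Proof of Theorem 3.1.* Inequality (4) was proved in Section A.1. Since $a(C_0n)\asymp a(n)$, it shows that each of conditions 2 and 3 implies condition 1.

Conversely, assume condition 1. By Proposition A.10, both sets are $(Ca(m),Cm)$-smoothable. Since $\log(1/a(m))\lesssim m$, Proposition A.7 applies for large $m$. Taking $m=c\log N$ with $c$ small gives conditions 2 and 3, together with the stated properties of the networks. ∎

## B Sharpness of the Threshold

*Proof of Proposition 3.2.* Let $\delta_i=1/\log\log(i+e^e)$, and let $W$ be the closed convex hull of $\{\pm\delta_ie_i\}$, where $(e_i)$ is the unit vector basis. This set is compact. We treat $c_0$ as the case $q=\infty$.

For a contraction $B$ and any $j$ indices, averaging over signs gives
$$\sum|Be_i|^2=\mathbb E\Big|B\sum\epsilon_ie_i\Big|^2\le j^{2/q}.$$
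So the $j$-th largest of the numbers $|Be_i|$ is at most $j^{1/q-1/2}$. By T.4, $h_n(W)\lesssim n^{-(1-1/q)}$.

Let $P=2^{3n}$ and $\delta=\delta_P\asymp1/\log n$. The points $\delta(e_i+e_j)/2$, for $i<j\le P$, lie in $W$ and span at most $P$ dimensions. Suppose that $\mathcal F^r$ takes every pattern $\pm\varepsilon$ on them. Then Lemma A.1 and a count of the patterns give $\mathfrak E(2^n),\mathfrak B(2^n)\gtrsim\varepsilon$ for large $n$.

In $\ell_q$, the points are $\delta/2$-separated and $\|\cdot\|_q^q$ is a continuous polynomial. Using it in place of the squared Hilbert norm in Lemma A.2(a), with a suitably scaled cutoff, gives $\varepsilon\asymp\delta^r$.

In $c_0$, put $\lambda=8\delta^{-1}\log P$. For a nonempty set $\mathcal A$ of pairs, define
$$H(w)=\lambda^{-1}\log\sum_{\{i,j\}\in\mathcal A}e^{\lambda(w_i+w_j)}.$$
Then $H\ge\delta$ at the points indexed by $\mathcal A$, and $H\le3\delta/4$ at the others. The derivative $D^iH$ is $\lambda^{i-1}$ times a joint cumulant of bounded variables, so $\|D^iH\|\le C_i\lambda^{i-1}$ for $i\ge1$.

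Choose a smooth $\chi$ equal to $-1$ on $(-\infty,3/4]$ and to $1$ on $[1,\infty)$. Set $F=\delta\lambda^{1-r}\chi(H/\delta)$. Since $\lambda\delta\ge1$, we have $\|D^iF\|\le C\lambda^{i-r}$ for $1\le i\le k+1$. Hence $cF\in\mathcal F^r$. A constant function handles $\mathcal A=\emptyset$. We obtain
$$\varepsilon\asymp\delta\lambda^{1-r}\asymp n^{1-r}(\log n)^{-r}.\qquad∎$$

## C Minimax Rates

*Proof of Theorem 3.3.* We use only the following property of each $K\in\{W,U\}$ and its rate $a$:
$$h_n(K)\gtrsim a(n),\qquad K\text{ is }(Ca(m),Cm)\text{-smoothable for all }m\ge1.\tag{9}$$
It holds by Proposition A.10. The lower bounds use only its first half, and the upper bounds only its second half. Admissibility is not used again.

**Part 1.** This follows from (4) and Proposition A.7, as in the proof of Theorem 3.1.

**Part 2.** Fix $w_0\in W$ and $w^*\in X_W^*$ with $w^*(w_0)=1$. For large $j$, put $\rho_j=4^{-j}$, and let $n_j$ be the largest $n$ with $h_n(W)>4\rho_j$.

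There are $2^{n_j}$ points of $W$ whose images under a contraction are $4\rho_j$-separated. At least $c\rho_j2^{n_j}$ of them have $w^*$-values in one interval of length $\rho_j$. Let $w'$ be one of these. The map $w\mapsto(w-w')/4+2\rho_jw_0$ sends them into
$$W_j=\{w\in W:|w^*(w)-2\rho_j|\le\rho_j/4\},$$
and their images remain $\rho_j$-separated. Let $F_j$ be the function given by Lemma A.2(b) on $W_j$.

Choose a smooth $\chi$ supported in $(1,3)$ and equal to $1$ on $[7/4,9/4]$. Put
$$F_W=c\sum_j\chi(w^*/\rho_j)\,F_j.$$
The summands are $\rho_j$-flat and have disjoint supports. The series converges uniformly with $k$ derivatives, and any two points meet at most two supports. Hence $F_W\in\mathcal F^r$ for small $c$.

Approximating $F_W$ within $c'\rho_j^r$ requires at least $c(\rho_j2^{n_j})^{1/6}-1$ units. Given large $n$, take the least $j$ with $4\rho_j<h_{7n}(W)$. Then $n_j\ge7n$ and $\rho_j\gtrsim a_W(n)\gtrsim n^{-\beta'}$, so this number exceeds $2^n$.

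Construct $F_U$ in the same way, and take $G[\alpha][u](x)=(F_W(\alpha)+F_U(u))/2$. Bounded $N$ are covered by monotonicity.

**Part 3, lower bound.** Let $n=\lceil\log_2(2n_\alpha)\rceil$ and $\rho=\min\{1,h_n(W)/2\}$. Let $\mu_\alpha$ be uniform on $2^n$ points as in Lemma A.2, and choose the signs in part (a) of that lemma independently. At least half of the points are not sampled, and their signs are independent of the data. Hence
$$\mathfrak R\gtrsim\rho^{2r}\gtrsim a_W(\log n_\alpha)^{2r}.$$
The same argument with $n_\alpha n_u$ sampled inputs gives the second term.

**Part 3, upper bound.** We may assume that $n_\alpha$ is large, since otherwise the zero estimator suffices. Put
$$m_1=c\log n_\alpha,\qquad m_2=c\log(n_\alpha n_u),\qquad\varepsilon=C\big(a_W(m_1)+a_U(m_2)\big)^r\le1,$$
with $c$ small. Apply Proposition A.7 once to $(W,U)$ and once to $(W,\{0\})$. We obtain:

- a set $\mathcal M$ of MNOs, each within $\varepsilon$ of $\mathcal H^r$, which is an $\varepsilon$-net of $\mathcal H^r$ and satisfies $\log|\mathcal M|\le\sqrt{n_\alpha n_u}$;
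- an $\varepsilon$-net $\mathcal M_W\subset\mathcal F^r(X_W)$ for the supremum norm on $W$, with $\log|\mathcal M_W|\le\sqrt{n_\alpha}$.

Let $\widehat G$ minimize the empirical squared loss over $\mathcal M$. Write $\widehat\mu_\alpha$ for the empirical task distribution, and put
$$R_1(H)=\int(H-G)^2\,d\widehat\mu_\alpha\,d\mu_u\,d\mu_x.$$
Condition on the tasks. The empirical loss of $H$ minus that of $G$ is then an average of $n_\alpha n_u$ independent, uniformly sub-Gaussian variables, and its mean is $R_1(H)$. The maximal inequality gives
$$\mathbb ER_1(\widehat G)\le\varepsilon^2+C(n_\alpha n_u)^{-1/4}.$$

Next define
$$\Delta=\max_{f,f'\in\mathcal M_W}\Big|\int(f-f')^2\,d(\mu_\alpha-\widehat\mu_\alpha)\Big|.$$
The same inequality gives $\mathbb E\Delta\le Cn_\alpha^{-1/4}$. For each $(u,x)$, the function $(\widehat G-G)[\cdot][u](x)$ is within $3\varepsilon$ of some $f-f'$. Therefore
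$$\int(\widehat G-G)^2\,d\mu_\alpha\le4\int(\widehat G-G)^2\,d\widehat\mu_\alpha+54\varepsilon^2+2\Delta.$$
Integrating in $(u,x)$ gives $\mathfrak R\lesssim\varepsilon^2+n_\alpha^{-1/4}$. The second term is negligible, because $\varepsilon$ is at least a negative power of $\log n_\alpha$. ∎

## D Hölder Input Classes in $L^p$

*Proof of Theorem 3.4.* It suffices to verify (9), with the stated logarithmic loss in the critical case.

**Hilbertian entropy.** Divide the domain into $n=2^{ld}$ dyadic cubes, and let $Au\in\mathbb R^n$ be the vector of cell averages of $u$. Then $\|Au\|_{\ell_p}\le n^{1/p}\|u\|_{L^p}$. Placing a rescaled smooth bump in each cell shows that
$$AK\supset cn^{-\kappa}[-1,1]^n.$$
The map $n^{-1/2-\gamma}A$ is a contraction into Euclidean space. Comparing volumes gives $h_n(K)\gtrsim n^{-\kappa-\gamma}$.

Now let $1<p<2$, with conjugate exponent $p'$. By T.5 and Hölder's inequality, there are $j\asymp n^{2/p'}=n^{1-2\gamma}$ and a linear $T:\mathbb R^j\to\mathbb R^n$ with
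$$\|Ty\|_{\ell_{p'}}\le n^{1/p'}|y|,\qquad\|Ty\|_{\ell_1}\ge cn|y|.$$
The first inequality makes $B=n^{-1}T^\top A$ a contraction. The second shows, through support functions, that $BK$ contains a ball of radius $cn^{-\kappa}$. Hence $h_j(K)\gtrsim j^{-\kappa/(1-2\gamma)}$.

By monotonicity, $h_n(K)\gtrsim n^{-\beta}$ for all $n$.

**Smoothability.** Let $V_l$ be the space of piecewise polynomials of degree less than $s$ on the dyadic cubes of level $l$, and let $n_l\asymp2^{ld}$ be its dimension. Piecewise interpolation gives linear maps $I_l$ into $V_l$ with $\|u-I_lu\|_\infty\lesssim n_l^{-\kappa}$ on $K$. Put $I_{-1}=0$.

The space $V_l$ has an $L^2$-orthonormal basis $(e_{l,i})$ with $\|e_{l,i}\|_{L^p}\lesssim n_l^{-\gamma}$. For $p\le2$, take rescaled orthonormal polynomials on each cell. For $p>2$, combine these across cells with a normalized Hadamard matrix, which makes them uniformly bounded.

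Fix $m\ge1$ and put $\rho=m^{-\beta}$. Let $l_1$ and $l_2$ be the first levels with $n_l^{-\kappa}\le\rho$ and $n_l^{-\kappa}\le\rho^r$, respectively. Set $Y=I_{l_2}-I_{l_1}$. Its rank is polynomial in $m$, and on $K$ we have
$$\|Yu\|_{L^p}\lesssim\rho,\qquad\|u-I_{l_1}u-Yu\|_{L^p}\lesssim\rho^r.$$

For weights $\omega_l>0$, $l\le l_1$, put $t_l^2=\rho^2\omega_ln_l^{2\gamma-1}$. Let $S$ have the columns $t_le_{l,i}$. Let the $l$-th block of $\xi u$ consist of the coefficients of $(I_l-I_{l-1})u/t_l$. Then $S\xi=I_{l_1}$ and
$$\nu(Q_S)\lesssim\rho^2\sum_l\omega_l.$$
The $l$-th block of $\xi K$ lies in a ball of radius $R_l$, where
$$R_l^2=C\rho^{-2}\omega_l^{-1}n_l^{1-2\kappa-2\gamma}.$$
For each choice of weights below, the dimension and radius of $\xi K$ are polynomial in $m$, so $\ell(\xi K)\le e^{Cm}$. It remains to cover $\xi K$ by $e^{Cm}$ balls of radius $C\sqrt m$.

*Case 1: $\gamma=0$ or $\kappa+\gamma>1/2$.* Here $\beta=\kappa+\gamma$. Take $\omega_l=\min\{n_l/m,m/n_l\}^\eta$ with $\eta>0$ small, so that $\sum\omega_l\lesssim1$.

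For $n_l\le m$, cover the $l$-th ball by balls of radius $\sqrt{n_l}$. The logarithm of their number is at most
$$n_l\log(1+2R_l/\sqrt{n_l})\lesssim n_l\log(2m/n_l).$$
These logarithms, and the squared radii, sum to $O(m)$.

For $n_l>m$, use a single ball, with $R_l^2=Cm(m/n_l)^{2\beta-1-\eta}$. If $\gamma=0$, there are boundedly many such levels, and each has $n_l\asymp m$. Otherwise take $\eta<2\beta-1$. In both situations these squared radii sum to $O(m)$.

*Case 2: $\gamma>0$ and $\kappa+\gamma<1/2$.* Here $\beta=\kappa/(1-2\gamma)$. Take $\omega_l=(n_l/n_{l_1})^\eta$ with $0<\eta<1-2\kappa-2\gamma$. Then $\sum\omega_l\lesssim1$ and
$$\sum_lR_l^2\lesssim\rho^{-2}n_{l_1}^{1-2\kappa-2\gamma}\asymp n_{l_1}^{1-2\gamma}\asymp m.$$
One ball suffices.

*Case 3: critical parameters.* Here $\kappa+\gamma=\beta=1/2$, and there are $O(\log2m)$ levels. Take $\omega_l=\log2m$. Then $\sum R_l^2\lesssim m$ and $\nu(Q_S)\lesssim m^{-1}(\log2m)^2$.

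Thus $K$ is $(Cm^{-\beta},Cm)$-smoothable in the first two cases, and $(Cm^{-1/2}\log2m,Cm)$-smoothable in the third. ∎
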